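# Lower bounds and acceleration for double inertial extragradient algorithms on monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rates of the four double inertial extragradient algorithms of Tan, Chen, Li and Ou can be improved on monotone Lipschitz variational inequalities, when the constant extrapolation parameter $\mu$ may exceed one. For every parameter choice that keeps the iterates bounded on all such problems, the smallest squared residual in $N$ iterations is, in the worst case, at least of order $1/((1+\mu)N)+(\log N)/N^2$. For the two subgradient extragradient algorithms, explicit parameters attain this bound whenever $1+\mu$ is at most a small multiple of $N/\log N$. Their optimal rate is therefore $\Theta((\log N)/N^2)$, against $\Theta(1/N)$ for $\mu\le1$. The two projection and contraction algorithms attain the bound for $1+\mu\le\sqrt N$, provided their step size parameters satisfy $\upsilon\theta\le0.56$. Under an error bound with a large constant $\chi$, the best worst-case number of iterations per digit of accuracy is $\Theta(1+\mu+\chi^2/(1+\mu))$ for all four algorithms. The original adaptive step sizes are kept, except that in one algorithm a negative step length is reset to zero. All constants depend only on the Lipschitz constant and the step size data.

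**Keywords:** Variational inequality; Double inertial method; Extragradient method; Lower bound; Linear convergence

## 1. Introduction

The purpose of this paper is to find the limits of acceleration by double inertia. Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathbb H$, and let $G:\mathbb H\to\mathbb H$. We consider the problem

$$\text{find } p\in\mathcal C \text{ such that } \langle G(p),a-p\rangle\ge0\quad\forall a\in\mathcal C, \tag{VI}$$

and write $S$ for its solution set.

The subgradient extragradient algorithm (SEGA) [3] and the projection and contraction algorithm (PCA) [4] are relatives of the extragradient method [2] that project onto $\mathcal C$ once per iteration. The double inertial technique [5,6] embeds them in the scheme

$$b_t=a_t+\psi(a_t-a_{t-1}),\qquad c_t=a_t+\mu(a_t-a_{t-1}),\qquad a_{t+1}=(1-\zeta)b_t+\zeta f_t. \tag{1}$$

Here $f_t$ is obtained from $c_t$ by one SEGA or PCA step, through a projected point $d_t$.

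Tan, Chen, Li and Ou [1] proposed four adaptive algorithms of this form. For pseudomonotone $G$ they proved $\min_{t\le N}\|c_t-d_t\|^2=O(1/N)$. Their condition [1, (22)] requires $\mu\in[0,1]$ and bounds $\zeta$ by a threshold, which equals $1/(1+\mu)$ when $\psi=0$. The same order of convergence holds without inertia.

Cortild and Peypouquet [7] obtained the same threshold for fixed point iterations, also with $\mu\le1$, and tested it numerically on rotations. The closest lower bounds are due to Golowich et al. [8,9]. Using bilinear games, they showed that the last iterate of a fixed stationary linear method cannot have squared residual of smaller order than $1/N$. Their constants depend on the method, so their results do not limit the gain from tuning the parameters.

Faster rates are known for other methods. Anchoring with iteration-dependent weights gives the optimal order $1/N^2$, with a fixed anchor [10] or a moving one [11–13]. Regularization gives this order up to logarithms [14]. For primal-dual problems with an error bound, restarts give an iteration count linear in the condition number [15]. For bilinear games, constant momentum can do the same [16]. This leaves the following question about the algorithms of [1].

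> *Can constant parameters $(\psi,\mu,\zeta)$ improve the order of convergence, and what is the best order they can give?*

We use the residual of [1] and work with monotone Lipschitz operators. The results are as follows.

(i) For all four algorithms and all parameters that keep the iterates bounded, the worst-case squared residual is at least of order $1/((1+\mu)N)+(\log N)/N^2$ (Theorem 1). Thus no enlargement of the range of $\zeta$ can improve the order in [1] while $\mu\le1$. Moreover, no such parameters reach $1/N^2$, even if they are tuned to $N$.

(ii) For both SEGAs, the choice $\psi=0$, $\zeta=1/(\mu+4/3)$ attains this bound up to $\mu$ of order $N/\log N$ (Theorem 4 and Corollary 1). This choice satisfies every requirement of [1, (22)] except $\mu\le1$.

(iii) For both PCAs with $\upsilon\theta\le0.56$, the same choice attains the bound for $1+\mu\le\sqrt N$, which gives $O(N^{-3/2})$ (Theorem 5). The comparison experiments in [1] use $\upsilon\theta=0.54$.

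(iv) Under an error bound with a large constant $\chi$, all four algorithms need order $1+\mu+\chi^2/(1+\mu)$ iterations per digit in the worst case, and the same choice attains this (Theorems 2 and 3). Removing the restriction $\mu\le1$ reduces $\chi^2$ to $\chi$, without restarts.

The upper bounds for the first PCA use the convention on negative step lengths stated in Section 3.

Three ideas are borrowed. Rotations serve as test problems, as in [7–9]. A SEGA or PCA step is viewed as a proximal step with relative error, following Solodov and Svaiter [17]. For large $\mu$, the point $a_t$ acts as a moving anchor in the sense of [11–13].

Section 2 collects auxiliary facts. Section 3 recalls the algorithms and proves the lower bounds, followed by the upper bounds. Section 4 concludes.

## 2. Preliminaries

If $G$ is monotone and continuous, then $A=G+N_{\mathcal C}$ is maximal monotone and $S=A^{-1}(0)$, where $N_{\mathcal C}$ is the normal cone. For $\sigma>0$, the resolvent $J_\sigma=(I+\sigma A)^{-1}$ is firmly nonexpansive with fixed point set $S$; see [18]. In particular,

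$$(x-J_\sigma x)/\sigma\in A(J_\sigma x),\qquad \|x-J_\sigma x\|\le\operatorname{dist}(x,S).$$

Since $J_\sigma x=J_{\sigma'}\big(J_\sigma x+(\sigma'/\sigma)(x-J_\sigma x)\big)$, we also have

$$\|J_{\sigma'}x-J_\sigma x\|\le|1-\sigma'/\sigma|\,\|x-J_\sigma x\|. \tag{2}$$

Let $0<\zeta\le3/4$, $f,a\in\mathbb H$ and $z=f-a$. Expanding the squares gives

$$\begin{aligned}\big\|f-\tfrac\zeta3z\big\|^2+\tfrac13\|a+\zeta z\|^2&=\|f\|^2+\tfrac13\|a\|^2-\tfrac\zeta3\big(2-\tfrac{4\zeta}3\big)\|z\|^2\\&\le\|f\|^2+\tfrac13\|a\|^2-\tfrac\zeta3\|z\|^2.\end{aligned} \tag{3}$$

**Lemma 1** (Perron [19]; see also [20, Section 8.2]). *Let $p_t\to p$ and $q_t\to q$ be complex sequences with $q_t\ne0$ for all $t$. For each root $z$ of $z^2+pz+q$, the recurrence $a_{t+1}+p_ta_t+q_ta_{t-1}=0$ has a solution with $\limsup_{t}|a_t|^{1/t}=|z|$.*

## 3. Main results

The following conditions are in force throughout.

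(C1) $S\ne\emptyset$.

(C2) $G$ is monotone and $L$-Lipschitz continuous on $\mathbb H$.

(C3) $\alpha_1>0$, $\theta\in(0,1)$, $\delta_t\ge1$, $\rho_t\ge0$, $\sum_t(\delta_t-1)<\infty$ and $\sum_t\rho_t<\infty$.

For linear rates we add the error bound

$$\operatorname{dist}(x,S)\le\chi\|g\|\qquad\text{whenever } g\in A(x). \tag{EB}$$

By [21], it holds for some $\chi$ when $G$ is affine and $\mathcal C$ is a polytope in $\mathbb R^n$.

Algorithms 1–4 below are Algorithms 3.1–3.4 of [1]. Their parameters are listed in Table 1. In every case $0<m<2$.

**Table 1.** The four algorithms.

| Algorithm | Type | $\lambda_t$ | $m$ | Range |
|---|---|---|---|---|
| 1 | SEGA | $\alpha_t$ | $\upsilon$ | $0<\upsilon<2/(1+\theta)$ |
| 2 | SEGA | $\upsilon\alpha_t$ | $1/\upsilon$ | $1/(2-\theta)<\upsilon<1/\theta$ |
| 3 | PCA | $\upsilon\alpha_t$ | $\kappa/\upsilon$ | $0<\kappa/2<\upsilon<1/\theta$ |
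| 4 | PCA | $\upsilon\alpha_t$ | $\kappa$ | $0<\kappa<2,\ 0<\upsilon<1/\theta$ |

**Step 1.** Form $b_t$ and $c_t$ by (1).

**Step 2.** Let $d_t=\operatorname{Proj}_{\mathcal C}(c_t-\lambda_tG(c_t))$ and put

$$e_t=c_t-d_t,\qquad n_t=e_t-\lambda_tG(c_t),\qquad \eta_t=n_t+\lambda_tG(d_t),\qquad w_t=\frac{\langle e_t,\eta_t\rangle}{\|\eta_t\|^2}.$$

**Step 3.** Put $\sigma_t=m\lambda_t$ for a SEGA and $\sigma_t=mw_t\lambda_t$ for a PCA. In Algorithms 1–3, let

$$f_t=\operatorname{Proj}_{H_t}(c_t-\sigma_tG(d_t)),\qquad H_t=\{x:\langle n_t,x-d_t\rangle\le0\}.$$

In Algorithm 4, let $f_t=c_t-mw_t\eta_t$.

**Step 4.** Form $a_{t+1}$ by (1) and set $\alpha_{t+1}=\min\{\hat\alpha_t,\delta_t\alpha_t+\rho_t\}$, where

$$\hat\alpha_t=\frac{\theta(\|e_t\|^2+\|f_t-d_t\|^2)}{2\langle G(c_t)-G(d_t),f_t-d_t\rangle}\ \ \text{(SEGA)},\qquad \hat\alpha_t=\frac{\theta\|e_t\|}{\|G(c_t)-G(d_t)\|}\ \ \text{(PCA)}. \tag{4}$$

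If the denominator is not positive, then $\hat\alpha_t=\infty$.

We omit the stopping test and put $w_t=1$ when $\eta_t=0$. In Algorithm 3 we replace a negative $w_t$ by $0$. By Lemmas 2 and 3, this replacement affects a bounded number of iterations. It never occurs in the examples behind the lower bounds.

The *data* are $L,\theta,\upsilon,\kappa,\alpha_1,\{\delta_t\}$ and $\{\rho_t\}$. The positive constants $K,k_1,k_2,\dots$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the data unless stated otherwise. In particular, they do not depend on $\psi,\mu,\zeta,N,\chi$ or the problem. The value of $K$ may change between occurrences.

**Definition 1.** Fix an algorithm, its data, and a triple $(\psi,\mu,\zeta)\in[0,1)\times[0,\infty)\times(0,1]$.

(a) The triple is *stable* if $\{a_t\}$ is bounded for every problem satisfying (C1)–(C2) and all $a_0,a_1$.

(b) $W_N$ is the supremum of $\min_{1\le t\le N}\|c_t-d_t\|^2$ over these problems and all $a_0=a_1$ with $\operatorname{dist}(a_1,S)\le1$.

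(c) $Q_\chi$ is the supremum of $\limsup_t\operatorname{dist}(a_t,S)^{1/t}$ over the problems that also satisfy (EB) and all $a_0,a_1$.

The convergence proofs in [1] show that the triples allowed there are stable.

### 3.1. One step of the algorithms

Put $u_t=c_t-f_t$, and define

$$\nu_t=|1-m|+\theta\sigma_t/\alpha_{t+1}\ \ \text{(SEGA)},\qquad \nu_t=\upsilon\theta\alpha_t/\alpha_{t+1}\ \ \text{(PCA)}.$$

This is an increasing affine function of $\alpha_t/\alpha_{t+1}$. By Table 1, its value at $1$ is less than $1$. Fix $\Delta>1$ at which its value $\nu$ is still less than $1$. Call the index $t$ *regular* if $\alpha_t\le\Delta\alpha_{t+1}$, so that $\nu_t\le\nu$.

**Lemma 2.** *We have $\alpha_t\asymp1$ and $\sum_t|\alpha_{t+1}-\alpha_t|\lesssim1$, and there are $O(1)$ irregular indices. If $N$ exceeds a constant, then $\{1,\dots,N\}$ contains an interval $I=\{T_0,\dots,T_1\}$ of regular indices such that $T_1-T_0\gtrsim N$ and $\alpha_i\le\Delta\alpha_j$ for all $i,j\in I$.*

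*Proof.* By (4), $\hat\alpha_t\ge\theta/L$. Induction gives

$$\underline\alpha:=\min\{\alpha_1,\theta/L\}\le\alpha_t\le\delta_t\alpha_t+\rho_t\le\overline\alpha:=\Big(\alpha_1+\sum_j\rho_j\Big)\prod_j\delta_j.$$

The increases of $\alpha_t$ sum to at most $\overline\alpha\sum(\delta_t-1)+\sum\rho_t$, so the total variation is $O(1)$. At an irregular index, $\alpha_t$ drops by at least $(\Delta-1)\underline\alpha$. This bounds the number of such indices.

Finally, take $J$ disjoint intervals of $\lfloor N/J\rfloor$ indices, where $J$ is a large constant. On one of them, $\sum_{t\in I}|\alpha_{t+1}-\alpha_t|\le(\Delta-1)\underline\alpha$. That interval has the required properties. □

**Lemma 3.** *For every $t$, $\|u_t\|\lesssim\|e_t\|\lesssim\operatorname{dist}(c_t,S)$. There is $q\in(0,1)$, depending only on the data, such that every regular $t$ satisfies*

$$\sigma_t\asymp1,\qquad u_t\in\sigma_tA(d_t),\qquad\|f_t-d_t\|\le q\|e_t\|. \tag{5}$$

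*For a PCA, every regular $t$ also satisfies*

$$\frac1{1+\nu^2}\le w_t\le\frac1{1-\nu}. \tag{6}$$

*Proof.* Drop the index $t$ and put $o=f-d$. Note that $n\in N_{\mathcal C}(d)$.

In Algorithms 1–3, the projection onto the half-space gives $o=e-\sigma G(d)-\tau n$, with $\tau\ge0$, $\langle n,o\rangle\le0$ and $\tau\langle n,o\rangle=0$. Since $\sigma\ge0$ and $\lambda G(d)=\eta-n$,

$$\|o\|^2=\langle o,e-\sigma G(d)\rangle\le\langle o,e-(\sigma/\lambda)\eta\rangle. \tag{7}$$

In Algorithm 4 we have $o=e-(\sigma/\lambda)\eta$, so the two ends of (7) are equal. The vector $u=e-o$ equals $\sigma G(d)+\tau n$ in the first case and $\sigma G(d)+(\sigma/\lambda)n$ in the second. Hence $u\in\sigma A(d)$ whenever $\sigma>0$.

We have $\|\eta\|\le(1+\lambda L)\|e\|$ and $\|w\eta\|\le\|e\|$. Thus (7) gives $\|o\|\lesssim\|e\|$ and $\|u\|\lesssim\|e\|$. Every $p\in S$ satisfies $p=\operatorname{Proj}_{\mathcal C}(p-\lambda G(p))$, which yields $\|e\|\le(2+\lambda L)\|c-p\|$.

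Now let $t$ be regular. For a SEGA, (7) and (4) give

$$\|o\|^2\le(1-m)\langle o,e\rangle+\sigma\langle G(c)-G(d),o\rangle\le\frac\nu2\big(\|e\|^2+\|o\|^2\big).$$

So (5) holds with $q^2=\nu/(2-\nu)$.

For a PCA, the case $e=0$ is immediate, since then $w=1$ and $o=0$. Otherwise, (4) and monotonicity give $\|e-\eta\|\le\nu\|e\|$ and $x:=\langle e-\eta,e\rangle/\|e\|^2\in[0,\nu]$. Therefore

$$(1-\nu)^2\le\frac{\|\eta\|^2}{\|e\|^2}\le1-2x+\nu^2\le(1+\nu^2)(1-x).$$

Since $w=(1-x)\|e\|^2/\|\eta\|^2\le\|e\|/\|\eta\|$, this proves (6). By (7),

$$\|o\|^2\le\|e-mw\eta\|^2=\|e\|^2-m(2-m)w\langle e,\eta\rangle\le\Big(1-m(2-m)\frac{1-\nu}{1+\nu^2}\Big)\|e\|^2.$$

This proves (5). □

**Lemma 4.** *Put $\gamma=(1-q^2)/2$. If $t$ is regular and $g\in A(p)$, then*

$$\|f_t-p\|^2\le\|c_t-p\|^2-2\sigma_t\langle g,d_t-p\rangle, \tag{8}$$

$$\|f_t-p\|^2\le\|c_t-p-\sigma_tg\|^2-\gamma\|e_t\|^2+\gamma^{-1}\|\sigma_tg\|^2. \tag{9}$$

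*Proof.* For every $v\in\mathbb H$,

$$\|c_t-p-v\|^2-\|f_t-p\|^2=2\langle d_t-p,u_t-v\rangle+\|e_t-v\|^2-\|f_t-d_t\|^2.$$

By (5) and monotonicity, $\langle d_t-p,u_t-\sigma_tg\rangle\ge0$. Taking $v=0$ gives (8). Taking $v=\sigma_tg$ and using $\|e_t-v\|^2\ge(1-\gamma)\|e_t\|^2-\gamma^{-1}\|v\|^2$ gives (9). □

### 3.2. Lower bounds

Let $\omega=(1-\zeta)\psi+\zeta\mu$, $k=\zeta(1+\mu)$ and $v_t=a_t-a_{t-1}$. Then (1) becomes

$$v_{t+1}=\omega v_t-\zeta u_t. \tag{10}$$

Take $\mathbb H=\mathcal C=\mathbb R^2$, identified with the complex plane, and let $G_s(x)=\mathrm isx$ with $s>0$. This operator is monotone and $s$-Lipschitz. It has $S=\{0\}$ and satisfies (EB) with $\chi=1/s$.

**Lemma 5.** *There is $s_0\in(0,L]$, depending only on the data, with the following property. For $G=G_s$ with $s\le s_0$, we have $|e_t|\asymp s|c_t|$ and $u_t=\xi_tc_t$, where $\xi_t$ does not depend on the triple or the initial points, and*

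$$|\xi_t|\asymp s,\qquad0\le\operatorname{Re}\xi_t\lesssim s^2,\qquad|1-\xi_t|\le1,\qquad\sum_t|\xi_{t+1}-\xi_t|\lesssim s. \tag{11}$$

*Let $\xi=\lim_t\xi_t$, and let $z_*$ be the largest modulus of a root of*

$$P(z)=(z-1)(z-\omega)+\xi(kz-\zeta\mu).$$

*Then $\limsup_t|a_t|^{1/t}=z_*$ for some $a_0,a_1$.*

*Proof.* If $s\le\theta/\overline\alpha$, then $\hat\alpha_t\ge\theta/s\ge\overline\alpha$. Hence $\alpha_{t+1}=\delta_t\alpha_t+\rho_t$ for all $t$. Also $n_t=0$, $e_t=\mathrm i\lambda_tsc_t$ and $\eta_t=(1-\mathrm i\lambda_ts)e_t$. It follows that

$$\xi_t=m(\mathrm i\lambda_ts+\lambda_t^2s^2)\ \ \text{(SEGA)},\qquad\xi_t=\frac{m(\mathrm i\lambda_ts+\lambda_t^2s^2)}{1+\lambda_t^2s^2}\ \ \text{(PCA)}.$$

For small $s_0$, (11) follows from Lemma 2 and $m<2$.

By (10),

$$a_{t+1}=(1+\omega-k\xi_t)a_t-(\omega-\zeta\mu\xi_t)a_{t-1}. \tag{12}$$

If $\omega>0$, the last coefficient is nonzero because $\operatorname{Im}\xi_t>0$, so Lemma 1 applies. If $\omega=0$, then $\mu=0$ and $a_{t+1}=(1-k\xi_t)a_t$ with nonzero factors, so we may take $a_1=1$. □

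**Lemma 6.** *A stable triple has $\omega<1$. Put*

$$\beta=1-\omega,\qquad h=\zeta/\beta,\qquad\varphi=k-h,\qquad\Lambda=1+|\varphi|/\beta.$$

*If $\varphi\le0$, then $h\lesssim1$ and $\Lambda\lesssim1$. If $\varphi>0$, then $h<k\le1$ and $\varphi/\beta\le1+\mu$. In both cases $\Lambda\lesssim1+\mu$.*

*Proof.* For $G=0$ and $\mathcal C=\mathbb H$ we have $v_{t+1}=\omega v_t$. So stability forces $\omega<1$.

Fix the triple and let $s\to0$. In the next two displays, the remainders may depend on the triple. With $\lambda=\lim_t\lambda_t$ we have $\xi=m(\mathrm i\lambda s+\lambda^2s^2)+O(s^3)$. Since $P(1+x)=x(\beta+x)+\xi(\zeta+kx)$, the root of $P$ near $1$ is

$$z=1-h\xi+\frac{h\varphi}\beta\xi^2+O(s^3).$$

Thus

$$|z|^2=1+hm^2\lambda^2s^2\Big(h-\frac{2\varphi}\beta-\frac2m\Big)+O(s^3).$$

Stability and Lemma 5 give $|z|\le1$. Hence $h-2\varphi/\beta\le2/m$, which settles the case $\varphi\le0$.

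Next, $\varphi=\zeta\mu-\omega h\le\omega(1-h)$. If $\varphi>0$, this gives $h<1$ and $k=h+\varphi\le1$. Moreover, $\varphi/\beta\le k/\beta=h(1+\mu)\le1+\mu$. □

The next lemma shows that a slow rotation barely contracts.

**Lemma 7.** *There is $k_1>0$ such that the following holds. Let the triple be stable, $G=G_s$ with $s\le s_0$, and $a_0=a_1=1$. If $\Lambda s\le k_1$ and $n\Lambda s^2\le k_1$, then*

$$\tfrac14\le|c_t|\le2\qquad(1\le t\le n).$$

*The same is true if every $\xi_t$ in (12) is replaced by $\xi$.*

*Proof.* Put $x_t=a_t+(\omega/\beta)v_t$ and $y_t=(\varphi/\zeta)v_t$. Since $\varphi/\zeta=\mu-\omega/\beta$, equation (10) gives

$$c_t=x_t+y_t,\qquad x_{t+1}=x_t-h\xi_tc_t,\qquad y_{t+1}=\omega y_t-\varphi\xi_tc_t,$$

with $x_1=1$ and $y_1=0$.

Let $t\le n$, and suppose that $|c_j|\le2$ and $|x_j|\le3/2$ for $j<t$. Summing a geometric series gives $|y_j|\lesssim\Lambda s$ for $j\le t$. By (11) and Lemma 6, $|1-h\xi_j|=1+O(s^2)$. Hence, for $j<t$,

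$$\big||x_{j+1}|-|x_j|\big|\le\big||1-h\xi_j|-1\big|\,|x_j|+h|\xi_j||y_j|\lesssim\Lambda s^2.$$

For small $k_1$ we obtain $|y_t|\le1/4$ and $1/2\le|x_t|\le3/2$. This closes the induction. Only the first two properties in (11) were used, and $\xi$ has them too. □

When $\Lambda$ is too large, a faster rotation persists instead. This is the source of the logarithm.

**Lemma 8.** *Let $N$ exceed a suitable constant. If a stable triple satisfies $\varphi/\beta\ge8N/\log N$, then $W_N\gtrsim N^{-3/2}$.*

*Proof.* Take $G_s$ with $s=N^{-1/2}$, and let $a_0=a_1=1$. By Lemma 6, $0<\varphi\le k\le1$. Therefore

$$\beta\le\frac\beta k\le\frac{\log N}{8N}. \tag{13}$$

Put $\epsilon=\beta\varphi/k=\beta-1/(1+\mu)\in(0,\beta)$. From (10) and $c_t-a_{t-1}=(1+\mu)v_t$, we get

$$c_{t+1}=(1-k-\epsilon)c_t+kf_t+\epsilon a_{t-1},\qquad a_t=\frac{c_t+\mu a_{t-1}}{1+\mu}.$$

Since $\beta\le1-\zeta\mu$, we have $k+\epsilon\le1-(1-k)/(1+\mu)\le1$. So both expressions are convex combinations. By (11), $|f_t|\le|c_t|$. Induction gives $|a_t|,|c_t|\le1$, and then $|a_t-a_{t-1}|\le2/(1+\mu)\le2\beta$.

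Let $j_t=\epsilon/(\epsilon+k\xi_t)$. Since $|\epsilon+k\xi_t|\ge k|\xi_t|$, (11) and (13) give

$$\sup_t|j_t|+\sum_t|j_{t+1}-j_t|\lesssim\frac\beta{ks}\lesssim\frac{\log N}{\sqrt N}.$$

The corrected sequence $\hat c_t=c_t-j_ta_{t-1}$ satisfies

$$\hat c_{t+1}=(1-\epsilon-k\xi_t)\hat c_t+(j_ta_{t-1}-j_{t+1}a_t).$$

Over $t\le N$, the moduli of the last terms sum to

$$O\big((1+\beta N)N^{-1/2}\log N\big)=O\big(N^{-1/2}\log^2N\big).$$

Also $|1-\epsilon-k\xi_t|\ge1-\beta-K/N$. Consequently, for $t\le N$,

$$|c_t|\ge(1-\beta-K/N)^N|\hat c_1|-O\big(N^{-1/2}\log^2N\big).$$

For large $N$ we have $|\hat c_1|\ge1/2$ and $(1-\beta-K/N)^N\gtrsim e^{-2\beta N}\ge N^{-1/4}$. Thus $|c_t|\gtrsim N^{-1/4}$ and $|e_t|^2\gtrsim N^{-3/2}$. □

**Theorem 1.** *For each of Algorithms 1–4, every stable triple and every $N\ge2$,*

$$W_N\gtrsim\frac1{(1+\mu)N}+\frac{\log N}{N^2}. \tag{14}$$

*Proof.* Since $W_N$ is nonincreasing in $N$, it suffices to treat $N$ larger than a constant.

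Suppose that $\varphi/\beta<8N/\log N$. By Lemma 6, $\Lambda\lesssim\min\{1+\mu,N/\log N\}$. Lemma 7 applies with $n=N$ and $s^2=k_2/(N\Lambda)$ for a small $k_2$. It gives $W_N\gtrsim1/(N\Lambda)$, which implies (14).

Otherwise, $1+\mu\ge8N/\log N$ by Lemma 6. The right side of (14) is then $O(N^{-2}\log N)$, and Lemma 8 applies. □

For linear rates, put

$$\Gamma=1+\mu+\frac{\chi^2}{1+\mu}.$$

**Theorem 2.** *For each of Algorithms 1–4, every stable triple and every $\chi\ge1/s_0$, we have $Q_\chi\ge1-K/\Gamma$.*

*Proof.* Take $G_s$ with $s=1/\chi$. By Lemma 5, $Q_\chi\ge z_*$. The roots $z_1,z_2$ of $P$ satisfy

$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{P'(1)}{P(1)}=\frac\beta{\zeta\xi}+1+\mu.$$

The real part is at least $1+\mu$. Hence one root lies within $2/(1+\mu)$ of $1$, and $z_*\ge1-2/(1+\mu)$. This proves the claim when $1+\mu\ge k_3\chi$, for any fixed $k_3>0$.

Now let $1+\mu<k_3\chi$, and put $J=\lfloor k_4\chi^2/(1+\mu)\rfloor$. Choose $k_4$ small and then $k_3$ small. Then $J\ge1$, $J\asymp\Gamma$, and Lemma 7 applies with $n=2J+1$ and the constant coefficient $\xi$.

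The resulting sequence $c_t$ solves the recurrence with characteristic polynomial $P$. The Cayley–Hamilton theorem, applied to the $J$th power of its companion matrix, gives

$$c_{2J+1}=(z_1^J+z_2^J)c_{J+1}-(z_1z_2)^Jc_1.$$

Thus $1/4\le4z_*^J+z_*^{2J}$. It follows that $z_*^J\ge1/20$, so $z_*\ge1-3/J$. □

**Remark 1.** The examples are planar linear problems, so they also satisfy the hypotheses on the problem in [1, Theorem 1]. With a single inertial parameter, $\psi=\mu<1$, the lower bounds have orders $1/N$ and $\chi^2$.

A large $\mu$ alone does not give acceleration. If a stable triple has $\psi=0$ and $\zeta\le0.9/(1+\mu)$, then $\beta\ge0.1$ and $\Lambda\lesssim1$. Lemma 7 then gives $W_N\gtrsim1/N$. So with $\psi=0$, the rule of taking 90% of the threshold, used in the experiments of [1], does not improve the order for any $\mu$.

### 3.3. Linear convergence with large extrapolation

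For the upper bounds we choose

$$\psi=0,\qquad\mu\ge0,\qquad\zeta=\frac1{\mu+4/3}. \tag{15}$$

Then $\zeta\asymp1/(1+\mu)$ and $\beta=4\zeta/3$. With $z_t=f_t-a_t$, the scheme (1) becomes

$$c_{t+1}=f_t-\tfrac\zeta3z_t,\qquad a_{t+1}=a_t+\zeta z_t. \tag{16}$$

Define

$$E_t(p)=\|c_t-p\|^2+\tfrac13\|a_t-p\|^2,\qquad E_t=\inf_{p\in S}E_t(p),\qquad r_t=\|a_t-J_{1/\zeta}a_t\|.$$

**Lemma 9.** *For each of Algorithms 1–4, the triple (15) is stable. There are numbers $V_t\asymp E_t$ such that every regular $t$ satisfies*

$$V_{t+1}\le V_t-\|e_t\|^2-\zeta\|z_t\|^2-\zeta r_t^2, \tag{17}$$

*and $V_{t+1}\lesssim V_t$ for all $t$. Moreover,*

$$\sup_tE_t+\sum_{t\ge1}\big(\|e_t\|^2+\zeta\|z_t\|^2+\zeta r_t^2\big)\lesssim E_1. \tag{18}$$

*Proof.* Let $p\in S$. By (3) and Lemma 3, $E_{t+1}(p)\lesssim E_t(p)$ for all $t$. For regular $t$, (3) and (9) with $g=0$ give

$$E_{t+1}(p)\le E_t(p)-\gamma\|e_t\|^2-\tfrac\zeta3\|z_t\|^2. \tag{19}$$

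This proves stability. Both inequalities pass to the infimum over $p\in S$.

Put $p_t=J_{1/\zeta}a_t$ and $F_t=\|c_t-p_t\|^2$. Since $r_t\le\operatorname{dist}(a_t,S)$, we have $F_t\lesssim E_t$.

Let $t$ be regular. Apply (8) with $p=p_t$ and $g=\zeta(a_t-p_t)$. Since $2\langle a_t-p_t,d_t-p_t\rangle\ge r_t^2-\|d_t-a_t\|^2$ and $\|d_t-a_t\|\le\|z_t\|+\|e_t\|$,

$$\|f_t-p_t\|^2\le F_t-\sigma_t\zeta r_t^2+\sigma_t\zeta(\|z_t\|+\|e_t\|)^2.$$

By (16) and the nonexpansiveness of the resolvent,

$$\|c_{t+1}-p_{t+1}\|\le\|f_t-p_t\|+\tfrac43\zeta\|z_t\|.$$

Square this inequality, use $\|f_t-p_t\|\le\|z_t\|+r_t$ in the cross term, and apply Young's inequality to $\|z_t\|r_t$. We obtain

$$F_{t+1}\le F_t-k_5\zeta r_t^2+K\zeta\big(\|z_t\|^2+\|e_t\|^2\big).$$

By (19), the quantity $V_t=F_t/k_5+K'E_t$ satisfies (17) for a large constant $K'$. Clearly $V_t\asymp E_t$, so $V_{t+1}\lesssim V_t$ for all $t$.

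There are $O(1)$ irregular indices, and at each of them the summand in (18) is $O(E_t)$. Summing (17) between them proves (18). □

**Theorem 3.** *Assume (EB) and (15). For each of Algorithms 1–4,*

$$\operatorname{dist}(a_t,S)^2\le KE_1\exp\Big(-\frac t{K\Gamma}\Big)\qquad(t\ge1).$$

*Consequently, $1-Q_\chi\asymp1/\Gamma$ for $\chi\ge1/s_0$. No stable triple with the same $\mu$ has a better order.*

*Proof.* Apply (EB) at $J_{1/\zeta}a_t$ to get $\operatorname{dist}(a_t,S)\le(1+\chi\zeta)r_t$. Also $\|c_t-a_t\|\lesssim\|z_t\|+\|e_t\|$. Hence

$$V_t\lesssim(1+\chi\zeta)^2\big(r_t^2+\|z_t\|^2+\|e_t\|^2\big).$$

Since $(1+\chi\zeta)^2/\zeta\asymp\Gamma$, (17) gives $V_{t+1}\le(1-1/(K\Gamma))V_t$ at regular indices. The other indices contribute a bounded factor in total. The last two assertions follow by combining this estimate with Theorem 2. □

### 3.4. The optimal rate of the double inertial SEGA

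Estimate (18) only gives $W_N\lesssim1/N$. To gain a factor $1+\mu$, we bound each tail of $\sum\|e_t\|^2$ in terms of its first term. The bound comes from comparison with an exact proximal iteration, which is used only in the proof.

**Theorem 4.** *For Algorithms 1 and 2 with the parameters (15),*

$$W_N\lesssim\frac1N\left(\frac1{1+\mu}+\exp\Big(-\frac N{K(1+\mu)}\Big)\right)\qquad(N\ge1).$$

*Proof.* Let $a_0=a_1$ and $\operatorname{dist}(a_1,S)\le1$, so that $E_1\le4/3$. For bounded $N$, the claim follows from (18). Otherwise, let $I=\{T_0,\dots,T_1\}$ be given by Lemma 2, and put $\Sigma_T=\sum_{t=T}^{T_1}\|e_t\|^2$. We claim that

$$\Sigma_T\le K\big(\zeta^{-1}\|e_T\|^2+\zeta\big)\qquad(T\in I). \tag{20}$$

*Step 1: comparison.* Fix $T\in I$. Starting from $\bar c_T=c_T$ and $\bar a_T=a_T$, define for $T\le t\le T_1$

$$\bar f_t=J_{\sigma_t}\bar c_t,\qquad\bar u_t=\bar c_t-\bar f_t,\qquad\bar z_t=\bar f_t-\bar a_t,$$

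and update $\bar c_{t+1},\bar a_{t+1}$ as in (16). Put $D_t=\|c_t-\bar c_t\|^2+\frac13\|a_t-\bar a_t\|^2$.

Apply (9) with $p=\bar f_t$ and $g=\bar u_t/\sigma_t$. Then apply (3) to $f_t-\bar f_t$ and $a_t-\bar a_t$. This gives

$$D_{t+1}\le D_t-\gamma\|e_t\|^2+\gamma^{-1}\|\bar u_t\|^2.$$

Since $D_T=0$,

$$\Sigma_T\le\gamma^{-2}\sum_{t=T}^{T_1}\|\bar u_t\|^2. \tag{21}$$

*Step 2: the exact iteration.* For $p\in S$ we have $\|\bar f_t-p\|\le\|\bar c_t-p\|$. So (3) and (18) give

$$\sup_t\|\bar z_t\|^2+\zeta\sum_t\|\bar z_t\|^2\lesssim E_T\lesssim1. \tag{22}$$

Let $\bar v_t=\|\bar c_{t+1}-\bar c_t\|$ and $\pi_t=|1-\sigma_{t+1}/\sigma_t|$. For a SEGA, $\sigma_t$ is a fixed multiple of $\alpha_t$, so $\sum\pi_t\lesssim1$ by Lemma 2. From $\bar c_{t+1}-\bar c_t=-\bar u_t-\frac\zeta3\bar z_t$ we get

$$\big|\bar v_t-\|\bar u_t\|\big|\le\zeta\|\bar z_t\|. \tag{23}$$

By (2), $\|\bar f_{t+1}-\bar f_t\|\le\bar v_t+\pi_t\|\bar u_t\|$. Since $\bar c_{t+1}=(1-\frac\zeta3)\bar f_t+\frac\zeta3\bar a_t$, it follows that

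$$\bar v_{t+1}\le\big(1-\tfrac\zeta3\big)(1+\pi_t)\bar v_t+\zeta(\pi_t+\zeta)\|\bar z_t\|\qquad(T\le t<T_1).$$

Using $\prod(1+\pi_t)\lesssim1$ and (22), we obtain

$$\bar v_t\lesssim\big(1-\tfrac\zeta3\big)^{t-T}\bar v_T+\sum_{j=T}^{t-1}\big(1-\tfrac\zeta3\big)^{t-1-j}\big(\zeta\pi_j+\zeta^2\|\bar z_j\|\big).$$

The geometric kernel has $\ell^1$ norm $O(\zeta^{-1})$ and $\ell^2$ norm $O(\zeta^{-1/2})$. The sequence $\zeta\pi_j$ has $\ell^1$ norm $O(\zeta)$. By (22), the sequence $\zeta^2\|\bar z_j\|$ has $\ell^2$ norm $O(\zeta^{3/2})$. Young's convolution inequality therefore gives $\sum\bar v_t^2\lesssim\zeta^{-1}\bar v_T^2+\zeta$. By (22) and (23),

$$\sum_{t=T}^{T_1}\|\bar u_t\|^2\lesssim\zeta^{-1}\|\bar u_T\|^2+\zeta.$$

Finally, $d_T=J_{\sigma_T}(d_T+u_T)$ by (5). Hence $\|\bar f_T-d_T\|\le\|e_T-u_T\|\le\|e_T\|$, and so $\|\bar u_T\|\le2\|e_T\|$. Together with (21), this proves (20).

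*Step 3: decay of the tails.* Fix $K\ge1$ in (20). Since $\Sigma_{T+1}=\Sigma_T-\|e_T\|^2$,

$$\Sigma_{T+1}-K\zeta\le(1-\zeta/K)(\Sigma_T-K\zeta).$$

By (18), $\Sigma_{T_0}\lesssim1$. Thus $\Sigma_T\lesssim\zeta+e^{-\zeta(T-T_0)/K}$. Take $T=\lfloor(T_0+T_1)/2\rfloor$ and divide by the number of terms in $\Sigma_T$. Both this number and $T-T_0$ are $\gtrsim N$, which proves the theorem. □

**Corollary 1.** *For Algorithms 1 and 2, all $N\ge2$ and all $M\in[0,\infty]$,*

$$\inf\{W_N:\ (\psi,\mu,\zeta)\text{ is stable},\ \mu\le M\}\asymp\frac1{(1+M)N}+\frac{\log N}{N^2}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, bounded $N$ is covered by (18). For large $N$, use (15) with

$$1+\mu=\min\{1+M,\ N/(K\log N)\},$$

where $K$ is the constant in Theorem 4. The exponential in that theorem is then at most $1/N$. □

### 3.5. Acceleration of the double inertial PCA

For a PCA, $\sigma_t$ contains the factor $w_t$, whose total variation is not controlled by Lemma 2. Step 2 above is therefore unavailable. We compare $f_t$ instead with a resolvent of $a_t$ whose parameter is a discounted sum of the past step lengths.

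**Theorem 5.** *Suppose that $\upsilon\theta\le0.56$. For Algorithms 3 and 4 with the parameters (15),*

$$W_N\lesssim\frac1{(1+\mu)N}+\frac{1+\mu}{N^2}\qquad(N\ge1).$$

*In particular, the order in (14) is attained whenever $1+\mu\le\sqrt N$, and $1+\mu=\sqrt N$ gives $W_N\asymp N^{-3/2}$.*

*Proof.* Again $E_1\le4/3$. By (18), we may assume that $N$ is larger, and $\zeta$ smaller, than suitable constants.

Since $(1+0.56^2)/0.44<3$, we may choose $\Delta$ in Section 3.1 so close to $1$ that

$$R:=\Delta\,\frac{1+\nu^2}{1-\nu}<3.$$

Let $I=\{T_0,\dots,T_1\}$ be given by Lemma 2, and put $\sigma=\min_{t\in I}\sigma_t\asymp1$. By (6), $\sigma_t\in[\sigma,R\sigma]$ on $I$. Define

$$\tau_{T_0}=\sigma/\beta,\qquad\tau_{t+1}=(1-\beta)\tau_t+\sigma_{t+1}.$$

Then $\beta\tau_t\in[\sigma,R\sigma]$ on $I$. For $t\in I$, put

$$p_t=J_{\tau_t}a_t,\qquad g_t=\frac{a_t-p_t}{\tau_t}\in A(p_t),\qquad X_t=f_t-p_t=z_t+\tau_tg_t.$$

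For $T_0\le t<T_1$, put $Y_t=\tau_t(g_{t+1}-g_t)/\zeta$.

*Step 1: the change in $\|X_t\|^2$.* By (16), $c_{t+1}-a_{t+1}=(1-\beta)z_t$. Hence

$$c_{t+1}-p_{t+1}-\sigma_{t+1}g_{t+1}=(1-\beta)(z_t+\tau_tg_{t+1})=(1-\beta)(X_t+\zeta Y_t).$$

Apply (9) at the index $t+1$ and recall that $\beta=4\zeta/3$. This gives

$$\begin{aligned}\|X_{t+1}\|^2-\|X_t\|^2\le{}&2\zeta\big(\langle X_t,Y_t\rangle-\tfrac43\|X_t\|^2\big)+K\zeta^2\big(\|X_t\|^2+\|Y_t\|^2\big)\\&-\gamma\|e_{t+1}\|^2+K\|g_{t+1}\|^2.\end{aligned} \tag{24}$$

*Step 2: the change in $\|g_t\|^2$.* Let $\ell_t=\tau_{t+1}-(1-\zeta)\tau_t=\sigma_{t+1}-\beta\tau_t/4$, which is positive. Then

$$p_{t+1}-p_t=\zeta z_t+\tau_tg_t-\tau_{t+1}g_{t+1}=\zeta X_t-\zeta(1-\zeta)Y_t-\ell_tg_{t+1}.$$

By monotonicity, the inner product of this vector with $Y_t$ is nonnegative. Since $2\langle g_{t+1},g_{t+1}-g_t\rangle\ge\|g_{t+1}\|^2-\|g_t\|^2$, we obtain

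$$\frac{\ell_t\tau_t}\zeta\big(\|g_{t+1}\|^2-\|g_t\|^2\big)\le2\zeta\big(\langle X_t,Y_t\rangle-(1-\zeta)\|Y_t\|^2\big). \tag{25}$$

*Step 3: combination.* For $x,y\in[1,R]$ with $R<3$,

$$\tfrac34\le y(x-y/4)\le\tfrac34R^2.$$

Taking $x=\sigma_{t+1}/\sigma$ and $y=\beta\tau_t/\sigma$ shows that $\sigma^2/\beta^2\le\ell_t\tau_t/\zeta\le R^2\sigma^2/\beta^2$. Put

$$B=\frac{R\sigma^2}{\beta^2},\qquad M_t=\frac{B\zeta}{\ell_t\tau_t}\in[1/R,R],\qquad U_t=\|X_t\|^2+B\|g_t\|^2.$$

Add $M_t$ times (25) to (24). The left side becomes $U_{t+1}-U_t$. The terms of first order in $\zeta$ on the right are

$$-2\zeta\Big(\tfrac43\|X_t\|^2-(1+M_t)\langle X_t,Y_t\rangle+M_t\|Y_t\|^2\Big).$$

The discriminant of the form in parentheses is $(M_t-3)(M_t-\frac13)$. Since $R<3$, the form is positive definite, uniformly in $t$. For small $\zeta$ it absorbs the terms of order $\zeta^2$. Therefore

$$U_{t+1}\le U_t-\gamma\|e_{t+1}\|^2+K\|g_{t+1}\|^2. \tag{26}$$

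Since $\tau_t\asymp1/\zeta$, (2) gives $\|a_t-p_t\|\lesssim r_t$. Thus $\|g_t\|\lesssim\zeta r_t$ and $U_t\lesssim\|z_t\|^2+r_t^2$. By (18),

$$\sum_{t\in I}\|g_t\|^2\lesssim\zeta,\qquad\sum_{t\in I}U_t\lesssim\frac1\zeta.$$

Choose $T$ in the first half of $I$ with $U_T\lesssim1/(\zeta N)$. Summing (26) gives

$$\sum_{t=T+1}^{T_1}\|e_t\|^2\lesssim\frac1{\zeta N}+\zeta.$$

The sum has $\gtrsim N$ terms, which proves the upper bound. The last assertions follow from Theorem 1. □

**Remark 2.** The results have the following limits.

(i) The upper bounds use monotonicity. They are not claimed for the pseudomonotone or quasimonotone operators treated in [1].

(ii) The best $\mu$ depends on $N$ or on $\chi$. As in [1], the sublinear estimates concern the best iterate.

(iii) We have not determined the optimal sublinear rate of the PCAs over all $\mu$. For $\upsilon\theta\le0.56$, it lies between $(\log N)/N^2$ and $N^{-3/2}$. Theorems 1–3 do not need this restriction on $\upsilon\theta$.

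## 4. Conclusions

On monotone Lipschitz problems, the restriction $\mu\le1$ is what holds the algorithms of [1] at the order $1/N$. Within that range, no stable choice of $\psi$ and $\zeta$ improves the worst case by more than a constant factor. Beyond it, the two SEGAs reach $(\log N)/N^2$, and no stable constant parameters remove the logarithm. Under an error bound, the optimal number of iterations per digit drops from order $\chi^2$ to order $\chi$ for all four algorithms.

It remains open whether the variable step length of the PCAs prevents them from reaching the sublinear rate of the SEGAs.
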